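# A LARGE-UPDATE INTERIOR POINT ALGORITHM FOR $P_*(\kappa)$ LCP WITH $O(n^{2.372}\sqrt{1+\kappa})$ OPERATIONS PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic large-update interior point algorithm for $P_*(\kappa)$ linear complementarity problems, based on a new kernel function. It starts from a strictly feasible point whose complementarity products lie within a factor 2 of $\mu_0$, and its cost is counted in exact real arithmetic. It reaches gap $\epsilon$ in $O(\sqrt{1+\kappa}\log\frac{n\mu_0}{\epsilon})$ iterations. Each iteration follows a polygonal path and takes $O(n^3)$ operations, the cost of one classical Newton step. With other parameters and fast matrix multiplication, the total cost is $O(n^{2.372}\sqrt{1+\kappa}\log\frac{n\mu_0}{\epsilon})$. This improves the bound of Cho and Cho. It also lowers the operation count given by the recent iteration bound of Ma, Végh and Vladu by a factor of about $\min\{\sqrt{(1+\kappa)n},\,n^{9/8}\}$.

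*Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Interior point method, kernel function, linear complementarity problem, handicap, arithmetic complexity.

## 1. Introduction

This paper concerns the cost of solving the linear complementarity problem (LCP)

$$s=Mx+q,\quad xs=0,\quad x\ge 0,\quad s\ge 0, \tag{1}$$

for a $P_*(\kappa)$ matrix $M\in\mathbf R^{n\times n}$ and a vector $q\in\mathbf R^n$, with $n\ge2$. The product $xs$ is taken componentwise. Interior point methods (IPMs) start near the central path at a parameter $\mu_0$ and stop when $x^Ts\le\epsilon$. We write $L=\log\frac{n\mu_0}{\epsilon}$.

The class $P_*(\kappa)$ is due to Kojima et al. ([9]), and the classical iteration bound for it is $O((1+\kappa)\sqrt n\,L)$. Peng et al. ([18]) and Bai et al. ([2]) developed large-update methods based on kernel functions. In this framework Cho and Cho ([4]) obtained $O((1+2\kappa)\sqrt n\log n\log(\log n)\,L)$ iterations for (1). The best kernels analyzed by Lesaja and Roos ([14]) give $O((1+2\kappa)\sqrt n(\log n)L)$. E.-Nagy and Végh ([7]) replaced $\kappa$ by its best value under row scaling, at the price of a larger polynomial factor. Recently Ma, Végh and Vladu ([16]) improved the linear dependence on $\kappa$. Their algorithm takes

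$$O\Big(\min\big\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\big\}\,L\Big) \tag{2}$$

Newton steps, each of which solves a linear system of order $n$.

For convex problems the factor $\sqrt n$ can be removed from the total work. Karmarkar's partial updating ([8]) leads to $O(n^3L)$ operations for monotone LCP ([11]). Cohen, Lee and Song ([5]) and van den Brand ([3]) solved linear programs within the matrix multiplication time then known, and [20], [21] contain further advances for linear programming.

We remove the power of $n$ in (2) from the total work for all $P_*(\kappa)$ matrices, and we keep the square root dependence on $\kappa$. Assume that a strictly feasible point with $\mu_0/2\le x_i^0s_i^0\le2\mu_0$ for all $i$ is given. Theorem 4.8 gives two bounds.

- With classical linear algebra, $O(\sqrt{1+\kappa}\,L)$ iterations of $O(n^3)$ operations each suffice.
- With fast matrix multiplication, $O(n^{\max\{\omega,\,2.3\}+\eta}\sqrt{1+\kappa}\,L)$ operations suffice for any fixed $\eta>0$. Here $\omega<2.372$ is the exponent of matrix multiplication.

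Our iteration is a polygonal path whose successive directions differ by cheap corrections. The gain is therefore in arithmetic work, and we do not claim fewer search directions. We do not lower the exponent $1/2$ of $\kappa$, and we do not improve the bounds known for linear programming.

The algorithm decreases a separable convex quadratic majorant of the barrier function. Each term of the majorant is rebuilt only when its own pair $(x_i,s_i)$ has moved far enough, so the gradient of the majorant may have a constant relative error. The main point is that this error does no harm, however large $\kappa$ is (Lemma 4.2).

Several ingredients are known. Termwise renewal of a majorant appears in [17]. The use of $M^T$ to exclude stationary points goes back to [6] and [10]. Batched inverse maintenance is from [5] and [3], and we use a dyadic schedule of the kind described in [13].

Section 2 collects the tools and states the outer algorithm. Section 3 introduces the kernel function and proves its properties. Section 4 describes the inner iteration and derives the complexity result.

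We use the following notation. We write $z=(x,s)\in\mathbf R^{2n}$ and call $(z_i,z_{n+i})=(x_i,s_i)$ the $i$-th pair. We put

$$\mathcal L=\{z: s=Mx+q\},\qquad B=\begin{pmatrix}I\\ M\end{pmatrix},\qquad K=1+4\kappa .$$

The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $t^\pm=\max\{\pm t,0\}$. An operation is an arithmetic operation, a comparison or a square root on real numbers. Constants in $O(\cdot)$ are absolute, except that they may depend on $\eta$.

## 2. Preliminaries

We begin with the matrix class and the one consequence of it that the analysis needs.

**Definition 1.** ([9]) For $\kappa\ge0$, the matrix $M$ belongs to $P_*(\kappa)$ if

$$\sum_i(\xi_i[M\xi]_i)^-\le(1+4\kappa)\sum_i(\xi_i[M\xi]_i)^+\qquad\text{for all }\xi\in\mathbf R^n .$$

**Lemma 2.1.** ([19]; see also Theorem 2.6 in [16]) *If $M\in P_*(\kappa)$, then $M^T\in P_*(\kappa)$.*

**Corollary 2.2.** *Let $M\in P_*(\kappa)$ and let $g\in\mathbf R^{2n}$ satisfy $B^Tg=0$. Suppose that $g_ig_{n+i}\ge A_i-C_i$ with $A_i,C_i\ge0$ for all $i$. Then $\sum_iA_i\le K\sum_iC_i$.*

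*Proof.* We have $g=(-M^T\xi,\xi)$ for some $\xi$. Put $\pi_i=g_ig_{n+i}=-\xi_i[M^T\xi]_i$. Lemma 2.1 gives $\sum\pi_i^+\le K\sum\pi_i^-$. Since $\pi_i^-\le C_i$,

$$\sum A_i\le\sum\pi_i+\sum C_i\le(K-1)\sum\pi_i^-+\sum C_i\le K\sum C_i.\qquad\square$$

For $h\in\mathbf R^{2n}$ with $h>0$, define

$$Q(h):=B\big(B^T\mathrm{diag}(h)B\big)^{-1}B^T .$$

Computing $Q(h)$ takes one inversion and a fixed number of products of matrices of order $n$.

**Lemma 2.3.** *Let $Q=Q(h)$.*

*(i) Let $G$ be a quadratic function with Hessian $32\,\mathrm{diag}(h)$, and let $z\in\mathcal L$. The minimizer of $G$ on $\mathcal L$ is $z^*=z-\frac1{32}Q\nabla G(z)$, and $B^T\nabla G(z^*)=0$.*

*(ii) Let $h'>0$ and $\mathrm{diag}(h')=\mathrm{diag}(h)+UDU^T$, where $U$ consists of $k$ columns of the identity and $D$ is diagonal. Then*

$$Q(h')=Q-QU(I+DU^TQU)^{-1}DU^TQ .$$

*Proof.* Part (i) follows by minimizing $G(z+B\xi)$ over $\xi$. Part (ii) is the Woodbury identity. The matrix inverted there has determinant $\det(B^T\mathrm{diag}(h')B)/\det(B^T\mathrm{diag}(h)B)>0$. □

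Let $\omega(a)$ be the exponent of multiplying an $n\times\lceil n^a\rceil$ matrix by an $\lceil n^a\rceil\times n$ matrix. Then $\omega(a)\ge2$ and $\omega=\omega(1)$, and inversion takes $O(n^{\omega+\eta})$ operations. The function $\omega(a)$ is convex ([15]). It is known that $\omega(1/2)<2.05$ ([12]) and $\omega<2.372$ ([1]). Hence

$$\omega^*:=\max\Big\{\omega,\ \omega(\tfrac12)+\tfrac14\Big\}\le\max\{\omega,2.3\}<2.372. \tag{3}$$

The central path of (1) consists of the points $z\in\mathcal L$, $z>0$, with $x_is_i=\mu$ for all $i$. We measure proximity to it by a barrier function $\Phi(z;\mu)$. This function and the integer $p\ge1$ are defined in Section 3. After each update of $\mu$, the algorithm restores proximity in *stages*. A stage starts with $\Phi\le T$ and ends as soon as $\Phi\le T/2$.

**Large-Update Algorithm**

```
Input:
   an accuracy ε > 0 and an integer m, 1 ≤ m ≤ n;
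   a strictly feasible z^0 and μ_0 > 0 with μ_0/2 ≤ x_i^0 s_i^0 ≤ 2μ_0 for all i.
begin
   z := z^0; μ := μ_0;
   repeat
      for T = 2^(p+3) n, 2^(p+2) n, ..., 8n do        (one stage)
         while Φ(z; μ) > T/2 do
            perform one inner iteration (Section 4);
      if 8nμ ≤ ε then return z;
      μ := μ/2;
end
```

The barrier update parameter is $\theta=1/2$, independently of $n$ and $\kappa$. The integer $m$ bounds the number of segments in one inner iteration.

## 3. New kernel function

In this section we construct the kernel function and estimate the barrier near a given point.

**Definition 2.** ([2]) A kernel function is a twice differentiable function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$.

Our kernel has two parameters, $p$ and $\delta$:

$$\gamma_0:=\sqrt{\frac{n}{Km}},\qquad p:=\max\{1,\lceil\log\gamma_0\rceil\},\qquad \delta:=\min\{1,\sqrt{\gamma_0}\}. \tag{4}$$

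Thus $\delta^2\le\gamma_0\le e^p$. If $\delta<1$, then $p=1$ and $\delta^2=\gamma_0$. For $u\in\mathbf R$ let

$$y:=\cosh u,\qquad r:=\sqrt{(y-2)^2+\delta^2},\qquad \phi(u):=r+y-2,\qquad \rho(u):=\frac ry .$$

As a function of $y$, $\phi$ is the Chen–Harker–Kanzow–Smale smoothing of $2(y-2)^+$. It is convex and has positive derivative. For $u=2p\log t$ we have $y=(t^{2p}+t^{-2p})/2$, which has positive second derivative in $t$. It follows that

$$\psi(t):=\phi(2p\log t)-\phi(0)$$

is a kernel function. It is convenient to keep the additive constant in the barrier, so we define

$$\Phi(z;\mu):=\sum_{i=1}^n\phi(u_i)=\sum_{i=1}^n\psi(\sqrt{w_i})+n\phi(0),\qquad w_i:=\frac{x_is_i}{\mu},\quad u_i:=p\log w_i .$$

**Lemma 3.1.** *The following hold for every $u$.*

*(i) $0<\phi\le2y\le4+\phi$, $\ \delta^2\le2r\phi$, and $\rho\le\sqrt2$.*

*(ii) If $\phi\ge\delta^2$, then $|\tanh u|\ge0.7$.*

*(iii) $\phi'=(\phi/\rho)\tanh u$, $\ 0<\phi''\le4\phi/\rho^2$, and $|\rho'|\le3$.*

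*Proof.* We have $\phi\,(r-y+2)=\delta^2$ and $0<r-y+2\le2r$. So $\phi>0$ and $\delta^2\le2r\phi$. From $|y-2|\le r\le|y-2|+1$ we get $2y-4\le\phi\le\max\{1,2y-3\}\le2y$. Also $r^2\le(y-2)^2+1\le2y^2$, because $y\ge1$. This proves (i).

If $\phi\ge\delta^2$, then $2(2-y)\le r-y+2\le1$. Hence $y\ge3/2$ and $|\tanh u|\ge\sqrt5/3>0.7$, which is (ii).

For (iii), we have $d\phi/dy=\phi/r$ and $d^2\phi/dy^2=\delta^2/r^3$. These give the formula for $\phi'$ and, by (i),

$$0<\phi''=\frac\phi\rho+\frac{\delta^2}{r^3}\sinh^2u\le\frac{(\sqrt2+2)\phi}{\rho^2}.$$

Finally $\rho'=\big(\frac{y-2}{r}-\rho\big)\tanh u$, so $|\rho'|\le1+\sqrt2$. □

**Lemma 3.2.** *Let $|u-\bar u|\le t\rho(\bar u)$ with $0\le t\le1/30$. Then*

$$\Big|\log\frac{\rho(u)}{\rho(\bar u)}\Big|\le4t,\qquad\Big|\log\frac{\phi(u)}{\phi(\bar u)}\Big|\le2t .$$

*Proof.* Between $\bar u$ and $u$ we have $\rho\ge0.9\rho(\bar u)$, since $|\rho'|\le3$. Now integrate the bounds $|(\log\rho)'|\le3/\rho$ and $|(\log\phi)'|\le1/\rho$. □

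The next result controls the effect of an update of $\mu$.

**Theorem 3.3.** *The starting point satisfies $\Phi(z^0;\mu_0)\le2^{p+1}n$. If $\Phi(z;\mu)\le4n$, then*

$$x^Ts\le8n\mu\qquad\text{and}\qquad\Phi(z;\mu/2)\le2^{p+3}n .$$

*Proof.* At the starting point $|u_i|\le p\log2$, so $\phi(u_i)\le2\cosh u_i\le2^{p+1}$.

If $\Phi(z;\mu)\le4n$, then $\sum2\cosh u_i\le8n$ by Lemma 3.1 (i). The bound on $x^Ts$ follows from $w_i\le e^{|u_i|}\le2\cosh u_i$. Halving $\mu$ adds $p\log2$ to each $u_i$, and this multiplies $\cosh u_i$ by at most $2^p$. The last bound now follows from $\phi\le2y$. □

From now on we fix a stage, and hence $\mu$ and $T$ with $8n\le T\le2^{p+3}n$. We write $\Phi(z)$ for $\Phi(z;\mu)$ and put

$$\gamma:=\frac{\gamma_0T}{n}.\qquad\text{Then}\qquad\delta^2\le\gamma\le2^{p+3}\gamma_0,\qquad\frac T\gamma=\sqrt{Knm}. \tag{5}$$

**Lemma 3.4.** *Let $u=p\log w$ and $\phi(u)<\gamma$. Then $w\ge2^{-7}$ and $\rho(u)\ge2^{-7}$.*

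*Proof.* By Lemma 3.1 (i) and (5), $w^{-p}\le2y\le4+\gamma\le12(2e)^p$. Hence $1/w\le24e<2^7$.

If $\delta=1$, then $r\ge1$. If $\delta<1$, then $\gamma\le16\delta^2$, and so $r\ge\delta^2/(2\phi)\ge1/32$. In both cases $\rho\ge r/(2+r)\ge1/65$. □

To each $z>0$ we attach the weights

$$\lambda_j(z):=\frac{p^2\,(\phi(u_i)+\gamma)}{\rho(u_i)^2z_j^2},\qquad j\in\{i,n+i\}. \tag{6}$$

These two weights depend only on the $i$-th pair.

Consider one pair $(x_i,s_i)$ and a reference value $(\bar x_i,\bar s_i)>0$, called its *anchor*. Quantities evaluated at the anchor carry a bar. The local coordinates $\zeta_i=(\zeta_{i1},\zeta_{i2})$ of the pair are defined by

$$x_i=\bar x_i\Big(1+\frac{\bar\rho_i}{p}\zeta_{i1}\Big),\qquad s_i=\bar s_i\Big(1+\frac{\bar\rho_i}{p}\zeta_{i2}\Big). \tag{7}$$

The *cell* of the anchor is the rectangle $|\zeta_{i1}|,|\zeta_{i2}|\le\beta$, where $\beta:=10^{-3}$. We put $a_i:=\bar\phi_i\tanh\bar u_i$.

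**Lemma 3.5.** *If $(x_i,s_i)$ lies in the cell, then $x_i,s_i>0$ and*

*(i) $0.98\,\phi(u_i)\le\bar\phi_i\le1.02\,\phi(u_i)$;*

*(ii) $|\log(\lambda_j/\bar\lambda_j)|\le18\|\zeta_i\|$ for $j\in\{i,n+i\}$;*

*(iii) $\phi(u_i)\le\bar\phi_i+a_i(\zeta_{i1}+\zeta_{i2})+7\bar\phi_i\|\zeta_i\|^2$.*

*Proof.* We omit the index $i$. The relative changes $d_k=\bar\rho\zeta_k/p$, $k=1,2$, satisfy $|d_k|\le\sqrt2|\zeta_k|\le2\beta$. So the pair is positive and $|\log(1+d_k)-d_k|\le d_k^2$. Therefore

$$|u-\bar u-\bar\rho(\zeta_1+\zeta_2)|\le\sqrt2\,\bar\rho\|\zeta\|^2,\qquad|u-\bar u|\le1.5\,\bar\rho\|\zeta\|. \tag{8}$$

Lemma 3.2 applies with $t=1.5\|\zeta\|\le0.003$ and gives (i). It also shows that $\log(\phi+\gamma)$ changes by at most $3\|\zeta\|$ and $\log\rho^2$ by at most $12\|\zeta\|$. The change in $\log z_j^2$ is at most $3\|\zeta\|$. This proves (ii).

Between $\bar u$ and $u$ we have $\phi''\le4e^{10t}\bar\phi/\bar\rho^2\le4.4\,\bar\phi/\bar\rho^2$. Since $\phi'(\bar u)=a/\bar\rho$ and $|a|\le\bar\phi$, Taylor's formula and (8) give

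$$\phi(u)\le\bar\phi+a(\zeta_1+\zeta_2)+(\sqrt2+2.2\cdot2.25)\,\bar\phi\|\zeta\|^2 .$$

This implies (iii). □

## 4. Complexity result

We first define the inner iteration and bound the decrease of $\Phi$. Then we count operations.

Suppose that every pair has an anchor and that $h\in\mathbf R^{2n}$ satisfies

$$\tfrac12\bar\lambda_j\le h_j\le2\bar\lambda_j,\qquad j=1,\dots,2n. \tag{9}$$

The anchors together need not form a point of $\mathcal L$. Define the quadratic function $G:=\sum_iG_i$ by

$$G_i(x_i,s_i):=\bar\phi_i+a_i(\zeta_{i1}+\zeta_{i2})+16\big(h_i(x_i-\bar x_i)^2+h_{n+i}(s_i-\bar s_i)^2\big).$$

Its Hessian is $32\,\mathrm{diag}(h)$. By (6), (7) and (9), the last term of $G_i$ equals

$$16(\bar\phi_i+\gamma)(\nu_{i1}\zeta_{i1}^2+\nu_{i2}\zeta_{i2}^2)\qquad\text{with constants }\nu_{i1},\nu_{i2}\in[\tfrac12,2]. \tag{10}$$

Hence Lemma 3.5 (iii) gives

$$G_i(x_i,s_i)\ge\phi(u_i)+\gamma\|\zeta_i\|^2\quad\text{on the cell, with equality at the anchor.} \tag{11}$$

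An inner iteration receives a strictly feasible $z$, a vector $h$ with $\frac12\lambda(z)\le h\le2\lambda(z)$, and the matrix $Q(h)$. The simplest choice is $h=\lambda(z)$.

**Inner Iteration**

```
anchor every pair at its current value;
repeat m times
   let z* be the minimizer of G subject to s = Mx + q;
   move z along the segment to z* as far as all pairs stay in their cells;
   if z = z* then stop;
   choose one pair i that lies on the boundary of its cell;
   renew pair i: anchor it at its current value,
                 set h_j := λ_j(z) for j = i, n+i, and rebuild G_i;
end
```

The point $z$ stays strictly feasible, and (9) holds throughout. The changes made to $h$ are discarded when the iteration ends.

We record the vector $\zeta_i$ just before each renewal of pair $i$, and once more at the end of the iteration. Let $\sigma_i$ be the sum of the norms of these vectors, and let $S_i$ be the sum of their squared norms. Each renewal contributes at least $\beta^2$ to $S_i$, and $S_i=\sigma_i^2$ if pair $i$ is never renewed. Therefore

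$$\min\{\sigma_i,\beta\}^2\le S_i. \tag{12}$$

**Lemma 4.1.** *An inner iteration decreases $\Phi$ by at least $\gamma\sum_iS_i$.*

*Proof.* At the start $G(z)=\Phi(z)$. A move toward $z^*$ does not increase $G(z)$, because $G$ is convex. By (11), a renewal of pair $i$ decreases $G(z)$ by at least $\gamma\|\zeta_i\|^2$. At the end, (11) gives $\Phi(z)\le G(z)-\gamma\sum_i\|\zeta_i\|^2$. Adding these estimates proves the lemma. □

By Theorem 3.3 and Lemma 4.1, $\Phi\le T$ holds at the start of each stage and after each of its iterations. The next lemma is the only place where the assumption on $M$ is used.

**Lemma 4.2.** *Let $M\in P_*(\kappa)$. Suppose that $z$ minimizes $G$ on $\mathcal L$, that every pair of $z$ lies in its cell, and that $T/2<\Phi(z)\le T$. Then*

$$\sum_i\|\zeta_i\|^2\ge2^{-45}m .$$

*Proof.* Let $g=(\sqrt\mu/p)\nabla G(z)$, so that $B^Tg=0$. By (7) and (10),

$$g_ig_{n+i}=\frac{(a_i+b_{i1})(a_i+b_{i2})}{\bar\rho_i^2\,\bar w_i},\qquad\text{where }|b_{ik}|\le64(\bar\phi_i+\gamma)|\zeta_{ik}| .$$

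We claim that

$$g_ig_{n+i}\ge\frac{a_i^2}{4\bar w_i}-2^{34}\gamma^2\|\zeta_i\|^2. \tag{13}$$

First let $\bar\phi_i\ge\gamma$. Then $|a_i|\ge0.7\bar\phi_i$ by (5) and Lemma 3.1 (ii), so $|b_{ik}|\le128\beta\bar\phi_i\le0.2|a_i|$. The numerator is therefore at least $a_i^2/2$, and (13) follows from $\bar\rho_i^2\le2$.

Now let $\bar\phi_i<\gamma$. Then $|b_{ik}|\le2^7\gamma|\zeta_{ik}|$. The identity

$$2(a+b_1)(a+b_2)=a^2-b_1^2-b_2^2+(a+b_1+b_2)^2$$

shows that the numerator is at least $a_i^2/2-2^{13}\gamma^2\|\zeta_i\|^2$. Lemma 3.4 gives $1/(\bar\rho_i^2\bar w_i)\le2^{21}$, and (13) follows again.

Corollary 2.2 and (13) yield

$$\sum_i\frac{a_i^2}{4\bar w_i}\le2^{34}K\gamma^2\sum_i\|\zeta_i\|^2. \tag{14}$$

It remains to bound the left side from below. Since $\delta\le1$, Lemma 3.1 (ii) gives $|a_i|\ge0.7(\bar\phi_i-1)$ for every $i$. With Lemma 3.5 (i) and $n\le T/8$ we obtain

$$\sum_i|a_i|\ge0.7\,(0.49\,T-n)\ge\frac T4 .$$

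Next, $\bar w_i^{\,p}\le2\cosh\bar u_i\le4+\bar\phi_i$. By the power mean inequality and Lemma 3.5 (i),

$$\frac1n\sum_i\bar w_i\le\Big(4+\frac{1.02\,T}{n}\Big)^{1/p}\le\Big(\frac{2T}{n}\Big)^{1/p}\le(2^{p+4})^{1/p}\le32 .$$

By the Cauchy–Schwarz inequality, the left side of (14) is at least

$$\frac{(\sum_i|a_i|)^2}{4\sum_i\bar w_i}\ge\frac{2^{-11}T^2}{n}.$$

Finally $T^2/(nK\gamma^2)=m$ by (5), and the lemma follows. □

**Theorem 4.3.** *Every inner iteration either ends the stage or decreases $\Phi$ by at least $2^{-45}\gamma m$.*

*Proof.* If the iteration performs $m$ renewals, then $\sum S_i\ge\beta^2m\ge2^{-45}m$. Otherwise it stops at the minimizer of $G$. If the stage does not end there, Lemma 4.2 gives $\sum S_i\ge2^{-45}m$. In both cases Lemma 4.1 gives the stated decrease. □

**Lemma 4.4.** *The number $N$ of inner iterations in a stage is at most $1+2^{44}\sqrt{Kn/m}$. Moreover, if $S_i^k$ denotes the value of $S_i$ in the $k$-th iteration of the stage, then*

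$$\sum_{k=1}^N\sum_{i=1}^nS_i^k\le\sqrt{Knm}. \tag{15}$$

*Proof.* The iterations before the last one decrease $\Phi$ by less than $T/2$ in total. So Theorem 4.3 and (5) give the bound on $N$. All iterations together decrease $\Phi$ by at most $T$. So Lemma 4.1 and (5) give (15). □

**Lemma 4.5.** *Given $Q(h)$, an inner iteration takes $O(n^2+nm^2)$ operations.*

*Proof.* The numbers $\phi(u_i)$, $\rho(u_i)$ and $\tanh u_i$ are obtained from $w_i^p$ by $O(1)$ operations, and $p\le n$. So $G$ and its first minimizer are found in $O(n^2)$ operations, by Lemma 2.3 (i). Each move takes $O(n)$ operations.

A renewal changes two entries of $h$. We apply Lemma 2.3 (ii) to one entry at a time, without forming the new matrix. The current matrix is then stored as the given $Q(h)$ minus at most $2m$ rank-one terms. One of its columns can be computed in $O(nm)$ operations, and each new rank-one term is determined by one column.

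Let $G$ and $G'$ be the functions before and after a renewal. Let $z^*$ be the minimizer of $G$ on $\mathcal L$, and let $Q'$ be the new matrix. Since $B^T\nabla G(z^*)=0$, we have $Q'\nabla G(z^*)=0$. So the new minimizer is

$$z^*-\tfrac1{32}Q'\big(\nabla G'(z^*)-\nabla G(z^*)\big).$$

The vector in parentheses has at most two nonzero entries. Hence a renewal takes $O(nm)$ operations, and there are at most $m$ renewals. □

For small $m$ it is wasteful to compute $Q(\lambda(z))$ in every iteration. We use the following *lazy schedule* instead. To *reset* pair $i$ means to set $h_j:=\lambda_j(z)$ for $j=i,n+i$. Put $\ell^*:=\lceil\log_4(n/m)\rceil$. At the start of a stage, reset all pairs and compute $Q(h)$. After the $k$-th iteration of the stage, let $\ell$ be the largest integer such that $\ell\le\ell^*$ and $2^\ell$ divides $k$. We call $\ell$ the level of $k$.

- If $\ell=\ell^*$, reset all pairs and compute $Q(h)$ from its definition.
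- If $\ell<\ell^*$, reset every pair $i$ for which the sum of $\sigma_i$ over the last $2^\ell$ iterations exceeds $\beta/\ell^*$. Then update $Q(h)$ by Lemma 2.3 (ii).

**Lemma 4.6.** *Under the lazy schedule, $\frac12\lambda(z)\le h\le2\lambda(z)$ at the start of every inner iteration.*

*Proof.* We use induction on the number $k$ of completed iterations. Let pair $i$ have been reset most recently after iteration $k_0$, where $k_0=0$ stands for the start of the stage. If $k_0=k$, there is nothing to prove for this pair.

Otherwise the integer interval $(k_0,k]$ contains no multiple of $2^{\ell^*}$. It is therefore a disjoint union of at most $2\ell^*$ intervals of the form $(c2^l,(c+1)2^l]$ with $l<\ell^*$. Each of them lies in the interval examined at its right endpoint, and pair $i$ was not reset there. So the sum of $\sigma_i$ over $(k_0,k]$ is at most $2\beta$. Applying Lemma 3.5 (ii) to each cell that the pair has used gives $|\log(\lambda_j(z)/h_j)|\le36\beta<\log2$ for $j=i,n+i$. □

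**Lemma 4.7.** *Let $m=\lceil\sqrt n\rceil$ and fix $\eta>0$. Under the lazy schedule, a stage takes $O(\sqrt K\,n^{\omega^*+\eta})$ operations.*

*Proof.* By Lemmas 4.4 and 4.5, the iterations themselves take $O(Nn^2)=O(\sqrt K\,n^{9/4})$ operations. The matrix $Q(h)$ is computed from its definition at most $1+N/2^{\ell^*}=O(\sqrt K)$ times, at a cost of $O(n^{\omega+\eta})$ each. Both contributions are within the stated bound, and so is the cost of forming the sums of the $\sigma_i$.

Fix a level $\ell<\ell^*$ and put $m_\ell=4^\ell m$, so that $\sqrt n\le m_\ell<n$. There are at most $N/2^\ell$ updates at this level, and they examine disjoint intervals of $2^\ell$ iterations. If pair $i$ is reset after such an interval $J$, then $\sum_{k\in J}\min\{\sigma_i^k,\beta\}\ge\beta/\ell^*$. By (12) and the Cauchy–Schwarz inequality,

$$\sum_{k\in J}S_i^k\ge2^{-\ell}(\beta/\ell^*)^2 .$$

So by (15), at most $2^\ell(\ell^*/\beta)^2\sqrt{Knm}$ pairs are reset at this level, counted with repetition.

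Split each update into groups of at most $m_\ell$ pairs, with at most one incomplete group. The number of groups at level $\ell$ is at most

$$\frac N{2^\ell}+\frac{2^\ell(\ell^*/\beta)^2\sqrt{Knm}}{m_\ell}=O\Big(\sqrt{\frac{Kn}{m_\ell}}\,\log^2n\Big).$$

Fix a finite grid in $[\frac12,1]$ that contains both endpoints and has mesh at most $\eta$. Choose a grid point $a$ with $n^{a-\eta}\le m_\ell\le n^a$. By Lemma 2.3 (ii), one group needs an inversion of order at most $2m_\ell$ and a fixed number of products of size at most $2n\times2m_\ell\times2n$. This takes $O(n^{\omega(a)+\eta/4})$ operations. So level $\ell$ costs

$$O\big(\sqrt K\,n^{\omega(a)+(1-a)/2+3\eta/4}\log^2n\big).$$

The function $\omega(a)+(1-a)/2$ is convex. Its maximum on $[\frac12,1]$ is therefore attained at an endpoint and equals $\omega^*$. Summing over the $O(\log n)$ levels completes the proof. □

**Theorem 4.8.** *Let $M\in P_*(\kappa)$. Let $(x^0,s^0)$ be strictly feasible for (1) with $\mu_0/2\le x_i^0s_i^0\le2\mu_0$ for all $i$, and let $0<\epsilon\le n\mu_0/2$. For each integer $m$ with $1\le m\le n$, and $p$ as in (4), the algorithm returns a strictly feasible point with $x^Ts\le\epsilon$ after*

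$$O\Big(p\,\sqrt{\frac{(1+\kappa)n}{m}}\,\log\frac{n\mu_0}{\epsilon}\Big)$$

*inner iterations. Each of them can be carried out with one computation of $Q(h)$ and $O(n^2+nm^2)$ further operations. Moreover:*

*(i) For $m=n$, the number of inner iterations is*

$$O\Big(\sqrt{1+\kappa}\,\log\frac{n\mu_0}{\epsilon}\Big),$$

*and each takes $O(n^3)$ operations with classical linear algebra.*

*(ii) For $m=\lceil\sqrt n\rceil$, the lazy schedule and any fixed $\eta>0$, the total number of operations is*

$$O\Big(n^{\omega^*+\eta}\sqrt{1+\kappa}\,\log\frac{n\mu_0}{\epsilon}\Big).$$

*In particular, $O\big(n^{2.372}\sqrt{1+\kappa}\,\log\frac{n\mu_0}{\epsilon}\big)$ operations suffice.*

*Proof.* The algorithm uses $1+\lceil\log_2(8n\mu_0/\epsilon)\rceil=O(L)$ values of $\mu$, and it runs $p+1$ stages for each. After the last of these stages $\Phi\le4n$. Hence Theorem 3.3 gives $x^Ts\le8n\mu\le\epsilon$ at termination. The iteration bound follows from Lemma 4.4. The cost of an iteration follows from Lemma 4.5 with $h=\lambda(z)$.

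If $m=n$, then $\gamma_0\le1$ and $p=1$. This gives (i).

For (ii), Lemma 4.6 shows that the lazy schedule supplies a valid $h$ to every iteration. Apply Lemma 4.7 with $\eta/2$ in place of $\eta$, and use $p=O(\log n)$. The last assertion follows from (3). □

*Remark 1.* With classical linear algebra, an iteration of [4] or [16] and an iteration in (i) all take $O(n^3)$ operations. The bound in (i) is smaller than that of [4] by the factor $\sqrt{(1+\kappa)n}\,\log n\log(\log n)$. It is smaller than (2) by the factor $\min\{\sqrt{(1+\kappa)n},\,n^{9/8}\}$. The same factors apply to (ii) if a linear system is charged $n^{2.372}$ operations.

*Remark 2.* The value of $\kappa$ need not be known. Run the algorithm with $K=1,4,16,\dots$, and abandon a run as soon as an iteration violates the conclusion of Theorem 4.3. Only Lemma 4.2 uses the assumption on $M$. So every run obeys the bounds for its own $K$, and every completed run returns a correct point. A run with $K\ge1+4\kappa$ is never abandoned. Dividing $K$ by 4 halves $\sqrt K$ and increases $p$ by at most 1. The total cost therefore has the same order as in Theorem 4.8.
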